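# A SUM-OF-SQUARES PROOF OF THE COOPE–HUTCHINSON THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Coope and Hutchinson that, for a real unit vector $u$, the matrix $I-2\,\mathrm{diag}(uu^T)+uu^T$ is positive definite when $u$ has at least three nonzero components, and is otherwise positive semi-definite with nullity one. The quadratic form is written as a sum of squares, from which the null space is read off. No determinants, eigenvalue interlacing or separate arguments for small supports are needed. The same identity also determines the least eigenvalue to within a factor of four.

**Key words.** Direction-set updates, quasi-Newton method, derivative-free optimization, positive definite matrix, sum of squares.

**AMS subject classifications.** 15A63, 65F35, 90C53, 90C56.

## 1. Introduction.

Least-change corrections have been used to derive quasi-Newton updates since the work of Greenstadt [5]; see also [4], [6]. Such a derivation leads to a linear system for the Lagrange multipliers, and one must then decide when this system is nonsingular. Coope and Hutchinson [2, Theorem 4.1] settled the question for updates that satisfy the quasi-Newton equation and also have prescribed curvature along each member of a direction set. In this note their theorem is proved in full by a shorter argument.

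The proof in [2], which is the only earlier one known to the present author, treats vectors with one, two, and at least three nonzero components separately. The last case is divided again according to the signs in a diagonal matrix. Its harder branch uses a rank-two splitting, the interlacing theorem and a formula for the determinant of a rank-two correction, followed by a rearrangement to show that the determinant is positive. All of these steps are replaced here by one identity and one substitution.

The ingredients have precedents. The identity is Lagrange's identity with a sign changed. The closest earlier argument is that of Toint [6], where squares of the same kind show that the multiplier matrix of the sparse symmetric update is positive definite. There the diagonal of the correction is free, whereas here it is prescribed. The way in which three indices force a trivial null space is familiar from the signless Laplacian of a graph, whose quadratic form is $\sum(t_i+t_j)^2$, summed over the edges, and which is nonsingular for a connected graph exactly when there is an odd cycle [3]. It also appears in the requirement of three nonzero loadings for identifying a one-factor model [1]. The descriptions of [1] and [6] are from memory. No result from any of these papers is used in the proofs below.

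## 2. The multiplier matrix as a sum of squares.

Let $\mathrm{diag}(M)$ denote the diagonal part of a matrix $M$, and let $\mathrm{nnz}(u)$ count the nonzero components of a vector $u$. The data in [2, Section 4] are vectors $h\neq0$ and $z$ in $\mathbf R^n$ and a diagonal matrix $D$. A symmetric correction $E$ of least Frobenius norm is required such that $\mathrm{diag}(I+E)=D$ and $(I+E)h=z$. With $u=h/\|h\|$, the multipliers $\lambda$ for this problem satisfy

$$A\lambda=\frac{z-Dh}{h^Th},\qquad A=I-2\,\mathrm{diag}(uu^T)+uu^T. \tag{2.1}$$

Only the definition of $A$ is needed in what follows. Empty sums are zero, so the cases $n=1$ and $n=2$ are included.

**Theorem 2.1 (Coope and Hutchinson).** *Let $u\in\mathbf R^n$ be a unit vector and let $A=I-2\,\mathrm{diag}(uu^T)+uu^T$. Then $A$ is positive definite if and only if $\mathrm{nnz}(u)\ge3$. If $\mathrm{nnz}(u)\le2$, then $A$ is positive semi-definite with rank $n-1$.*

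*Proof.* The entries of $A$ are $A_{ii}=1-u_i^2=\sum_{j\ne i}u_j^2$ and $A_{ij}=u_iu_j$ for $i\neq j$. Comparing the coefficients of $x_i^2$ and $x_ix_j$ therefore gives

$$x^TAx=\sum_{i<j}(u_ix_j+u_jx_i)^2. \tag{2.2}$$

Hence $A$ is positive semi-definite, and $Ax=0$ exactly when every square vanishes.

Number the coordinates so that $u_1\ne0$. The squares with $i=1$ vanish exactly when $x_j=-(x_1/u_1)u_j$ for all $j>1$, that is, when $x$ is a multiple of

$$v=(u_1,-u_2,\ldots,-u_n)^T.$$

At $x=v$ the remaining squares are $4u_i^2u_j^2$, $1<i<j$, and these all vanish exactly when at most one of $u_2,\ldots,u_n$ is nonzero. Thus the null space of $A$ is the line spanned by $v$ if $\mathrm{nnz}(u)\le2$, and is $\{0\}$ otherwise. □

**Corollary 2.2.** *For $h\neq0$, the system (2.1) has a unique solution if and only if $\mathrm{nnz}(h)\ge3$.*

Identity (2.2) has a natural source. The vector $Ax$ is the product with $u$ of the off-diagonal part of $xu^T+ux^T$, and the sum in (2.2) is half the squared Frobenius norm of that part. So $A$ is a Gram matrix, as one expects in a least-norm problem.

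## 3. Estimating the condition number.

Theorem 2.1 does not depend on this section. However, a nonsingular $A$ may be badly conditioned, as was observed in [2], and the squares left over in the proof measure this effect.

**Theorem 3.1.** *Let $u$ and $A$ be as in Theorem 2.1, with the coordinates numbered so that $|u_1|=\max_i|u_i|$, and put*

$$q=\sum_{1<i<j}u_i^2u_j^2.$$

*Then the least eigenvalue $\mu$ of $A$ satisfies $q\le\mu\le4q$. If $\mathrm{nnz}(u)\ge3$, the spectral condition number satisfies $1/(4q)\le\kappa_2(A)\le2/q$.*

*Proof.* The vector $v$ above has unit length, so $\mu\le v^TAv=4q$.

For the lower bound, fix $x$ and write $r_{ij}=u_ix_j+u_jx_i$. Given $i<j<k$, let $a=u_kr_{ij}$, $b=u_jr_{ik}$ and $c=u_ir_{jk}$. Then

$$a+b-c=2u_ju_kx_i,\qquad a-b+c=2u_iu_kx_j,\qquad -a+b+c=2u_iu_jx_k.$$

The squares of the three left-hand sides add up to $4(a^2+b^2+c^2)-(a+b+c)^2$. Therefore

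$$u_j^2u_k^2x_i^2+u_i^2u_k^2x_j^2+u_i^2u_j^2x_k^2\le u_k^2r_{ij}^2+u_j^2r_{ik}^2+u_i^2r_{jk}^2 .$$

Let $q_i$ be the sum of $u_j^2u_k^2$ over the pairs $j<k$ that do not contain $i$. Summing over all triples and using (2.2) gives

$$\sum_iq_ix_i^2\le\sum_{i<j}(1-u_i^2-u_j^2)\,r_{ij}^2\le x^TAx.$$

Now $q_1=q$, and $q_i-q_1=(u_1^2-u_i^2)\sum_{k\ne1,i}u_k^2\ge0$ for $i>1$. Hence $\mu\ge q$.

Finally, suppose that $\mathrm{nnz}(u)\ge3$, so that $q>0$. The largest eigenvalue of $A$ is at most $2$, because $x^TAx\le x^Tx+(u^Tx)^2$. It is at least $1$, because the leading $2\times2$ block of $A$ is $I-ww^T$ with $w=(u_1,-u_2)^T$, and this block has $1$ as an eigenvalue. The bounds on $\kappa_2(A)$ follow. □

For an example, take $h=(1,\epsilon,\epsilon)^T$ with $0<\epsilon\le1$, so that $q=\epsilon^4/(1+2\epsilon^2)^2$. When $\epsilon=2\times10^{-5}$, all three components of $u$ exceed the illustrative threshold $10^{-5}$ suggested in [2], and yet $\kappa_2(A)>10^{18}$. A test on $q$ detects this case. It is also cheap, since running sums evaluate

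$$q=\sum_{j=3}^n u_j^2\,(u_2^2+\cdots+u_{j-1}^2)$$

in $\mathcal O(n)$ operations with no subtractions.

## 4. Concluding remarks.

Semi-definiteness, the threshold of three nonzero components and the rank in the singular case all follow from identity (2.2). The proof also exhibits the null vector when there is one, and the Rayleigh quotient at that same vector estimates the least eigenvalue to within a factor of four in every dimension. The estimate concerns the unscaled matrix $A$; its usefulness as a safeguard within an optimization algorithm has not been tested here.

## REFERENCES

[1] T.W. Anderson and H. Rubin. Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 5, pages 111–150. University of California Press, 1956.

[2] I.D. Coope and D. Hutchinson. Direction-set updates for derivative-free optimization. *Advanced Modeling and Optimization*, 11(1), 2009.

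[3] D. Cvetković, P. Rowlinson, and S.K. Simić. Signless Laplacians of finite graphs. *Linear Algebra Appl.*, 423:155–171, 2007.

[4] J.E. Dennis and R.B. Schnabel. Least change secant updates for quasi-Newton methods. *SIAM Review*, 21:443–459, 1979.

[5] J. Greenstadt. Variations on variable-metric methods. *Math. Comp.*, 24:1–22, 1970.

[6] Ph.L. Toint. On sparse and symmetric matrix updating subject to a linear equation. *Math. Comp.*, 31:954–961, 1977.
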